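# Tight Approximations of the Stability Region for Binary Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the set of cost vectors for which a given solution of a problem with $n$ binary variables stays optimal, when every cost moves in the direction unfavorable to that solution. Kılınç-Karzan, Toriello, Ahmed, Nemhauser and Savelsbergh approximate this set from inside with $n$ inequalities and $n$ solves, but their region can be too small by a factor of $n$. We show that the best worst-case factor attainable with $m\ge 2$ inequalities, sign constraints not counted, is
$$\Theta\left(\sqrt n+\frac{n\log m}{m}\right)$$
whenever $m$ is bounded by a fixed polynomial in $n$. Thus $\Theta(\sqrt n\log n)$ inequalities are necessary and sufficient for the factor $O(\sqrt n)$. We compute them with $n+o(n)$ exact solves of the original problem with one added cut. Any deterministic method that accesses the problem only through solves needs $n$ of them to guarantee a finite factor.

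*Key words:* Stability analysis, binary integer programming, polyhedral approximation.

## 1 Introduction

Suppose that an integer program has been solved with estimated costs $c^*$ on $n$ binary variables. When the true costs arrive, we have to decide at once whether the solution is still optimal. The cost vectors for which it is form its *stability region*, a polyhedron that may have exponentially many facets. Kılınç-Karzan et al. [12] proposed computing in advance a simple polyhedron inside this region, called an inner neighborhood. After complementing variables so that the solution is $x^*=0$, their main theorem gives such a neighborhood in the orthant $c\ge c^*$, using $n$ solves and $n$ inequalities. Their experiments suggest that it can be conservative, and in the worst case it must be dilated by a factor of $n$ to cover the stability region in that orthant.

Our main contribution is the exact order of the best worst-case dilation factor in this orthant, as a function of the number $m$ of inequalities. For fixed $\kappa$ and $2\le m\le n^\kappa$, it is $\Theta(\sqrt n+n\log m/m)$ (Corollary 5.4). The upper bound comes from a deterministic algorithm (Theorem 4.3). The table compares two of its settings with [12].

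| | Inequalities | Factor | Solves |
|---|---|---|---|
| [12, Theorem 3.3] | $n$ | $n$ | $n$ |
| Theorem 4.3(i) | $n$ | $2\sqrt n$ | $n+\sqrt n$ |
| Theorem 4.3(ii) | $O(\sqrt n\log n)$ | $O(\sqrt n)$ | $n+O(n/\log n)$ |

Each entry of the last row is optimal. Polynomially many inequalities cannot improve the order of the factor, and $o(\sqrt n\log n)$ inequalities cannot attain it. Moreover, no deterministic procedure based on solves can guarantee a finite factor with fewer than $n$ of them.

Work on objective sensitivity since [12] has mostly had other aims. Exact regions are computed by multiobjective optimization in [1], approximations from modified linear relaxations appear in [5], and bounds from branch-and-bound trees in [8]. The closest guarantees come from other areas. Barvinok [4] approximates any symmetric convex body within $O(\sqrt n)$ by a polytope with $O(n)$ vertices. By symmetrization and polarity, the *existence* of a neighborhood with $O(n)$ inequalities and factor $O(\sqrt n)$ follows from his theorem. Lower bounds for non-symmetric bodies are given in [11]. Submodular and subadditive set functions have polynomial-size sketches with factor $\sqrt n$ up to logarithms [2,3,9]. Cohavi and Dobzinski [7] compute such a sketch with $O(n)$ value and demand queries, storing all $n$ singleton values and several families of disjoint sets. To our knowledge, the tight trade-off for a sublinear number of inequalities is new, including the need for the logarithm.

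Several of our tools are borrowed. Algorithm 1 extends the covering algorithm of [12], and its use to separate large sets from single elements follows the idea of [7]. Algorithm 2 uses the prices of greedy set covering [6], with lazy updates in the spirit of [13].

Section 2 fixes the terminology. Section 3 builds the neighborhoods from two kinds of certificates, and Section 4 computes these certificates. Section 5 proves the lower bounds, and Section 6 lists some open questions.

## 2 The Stability Region

We use the model of [12]. Let $N=\{1,\dots,n\}$ and consider
$$\max\{cx+h(y):(x,y)\in X,\ x\in\{0,1\}^n\}.\tag{$P(c)$}$$
We assume that the maximum over $y$ is attained for each feasible $x$. Let $(x^*,y^*)$ be optimal for $P(c^*)$ with value $z^*$, and complement variables so that $x^*=0$. The stability region $C$ consists of all $c$ for which $(x^*,y^*)$ is optimal for $P(c)$.

We write $d(S)=\sum_{i\in S}d_i$ and denote the indicator vector of $S$ by $\mathbf 1_S$. Logarithms are to base 2, and a maximum over an empty set is zero.

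Let $\mathcal F$ be the family of supports of feasible vectors $x$. The *gap* of $S\in\mathcal F$ is
$$g(S)=z^*-\max\{c^*(S)+h(y):(\mathbf 1_S,y)\in X\}\ge0.$$
Then $c^*+d\in C$ if and only if $d(S)\le g(S)$ for all $S\in\mathcal F$. The set to be approximated is
$$D=\{d\ge0:d(S)\le g(S),\ \forall\, S\in\mathcal F\}.$$

**Definition 2.1** *Let $Q$ be the intersection of $\mathbb R^n_+$ with at most $m$ closed halfspaces, and let $\alpha\ge1$. We call $c^*+Q$ an* inner neighborhood of size $m$ and factor $\alpha$ *if $Q\subseteq D\subseteq\alpha Q$.*

Along every nonnegative direction, such a neighborhood certifies at least a $1/\alpha$ fraction of the longest step that preserves optimality. These step lengths are the ones compared experimentally in [12, Section 5.1].

As in [12, Corollary 3.4], a perturbation with mixed signs is certified if its positive part lies in $Q$. However, no small polyhedron has a finite factor over all of $\mathbb R^n$ in general. If $Q\subseteq C-c^*\subseteq\alpha Q$, then $Q$ and $C$ have the same recession cone. When $\mathcal F$ consists of $\emptyset$ and all sets of size $\lfloor n/2\rfloor$, this cone has $\binom{n}{\lfloor n/2\rfloor}$ facets.

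For $j\in N$, let $\Delta_j=\min\{g(S):j\in S\in\mathcal F\}$, with $\Delta_j=\infty$ if there is no such $S$. This value is found by solving $P(c^*)$ with the cut $x_j\ge1$. When $\Delta_1\le\dots\le\Delta_n<\infty$, the neighborhood of [12, Theorem 3.3] is given by
$$Q_0=\{d\ge0:d_1+\dots+d_j\le\Delta_j,\ \forall\, j\in N\}.$$
It has factor $n$, because every $d\in D$ satisfies $d_i\le\Delta_i$ for all $i$.

**Example 1** *For the problem $\max\{-\sum_i x_i:\sum_i x_i\le1,\ x\in\{0,1\}^n\}$ we have $D=[0,1]^n$ and $Q_0=\{d\ge0:d(N)\le1\}$. So $Q_0$ has no factor smaller than $n$.*

Let $Z=\{j:\Delta_j=0\}$ and $M=\{j:0<\Delta_j<\infty\}$. Every $S\in\mathcal F$ lies in $Z\cup M$, and $g(S)>0$ if $S$ meets $M$. For $d\ge0$, define
$$f(d)=\max\left\{\frac{d(S\cap M)}{g(S)}:S\in\mathcal F,\ S\cap M\ne\emptyset\right\}.$$

**Lemma 2.1** $D=\{d\ge0:d(Z)\le0,\ f(d)\le1\}$.

*Proof.* Each $j\in Z$ belongs to a set of gap zero, so every $d\in D$ vanishes on $Z$. For any $d$ that vanishes on $Z$, we have $d(S)=d(S\cap M)$ for all $S\in\mathcal F$. ■

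## 3 Approximating the Stability Region

A *piece* is a pair $(T,\gamma)$ such that $\emptyset\ne T\subseteq S\cap M$ and $\gamma=g(S)$ for some $S\in\mathcal F$. For example, $(\{j\},\Delta_j)$ is a piece for each $j\in M$. Every piece satisfies
$$d(T)/\gamma\le f(d),\quad\forall\, d\ge0.\tag{1}$$

**Definition 3.1** *Consider pieces whose sets are pairwise disjoint and have at least $r$ elements each. Give $i\in M$ the label $\gamma_i=\gamma$ if $i$ lies in the piece $(T,\gamma)$, and $\gamma_i=\infty$ if it lies in none. The pieces form an* $r$-cover *if*
$$|\{i\in S\cap M:\gamma_i>g(S)\}|\le r-1,\quad\forall\, S\in\mathcal F.$$

An $r$-cover has at most $n/r$ pieces. Summing (1) over them, with $d_i/\infty=0$, gives
$$\sum_{i\in M}\frac{d_i}{\gamma_i}\le\frac nr f(d).\tag{2}$$
A single cover already yields a neighborhood of the same size as $Q_0$.

**Proposition 3.1** *Let $\gamma_i$ be the labels of a $u$-cover, and let*
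$$Q=\left\{d\ge0:\ d_j\le0,\ \forall\, j\in Z;\quad (u-1)\frac{d_j}{\Delta_j}+\sum_{i\in M}\frac{d_i}{\gamma_i}\le1,\ \forall\, j\in M\right\}.$$
*Then $c^*+Q$ is an inner neighborhood of size $n$ and factor $u-1+n/u$.*

*Proof.* Let $S\in\mathcal F$ meet $M$. All but at most $u-1$ indices $i\in S\cap M$ satisfy $\gamma_i\le g(S)$, and all of them satisfy $\Delta_i\le g(S)$. Together with (1) and (2), this gives
$$f(d)\le(u-1)\max_{j\in M}\frac{d_j}{\Delta_j}+\sum_{i\in M}\frac{d_i}{\gamma_i}\le\left(u-1+\frac nu\right)f(d).$$
Now apply Lemma 2.1. ■

To use fewer inequalities, we must bound many coordinates at once. The next certificate supplies weights that allow this.

**Definition 3.2** *A* $(t,H)$-pricing *is a partition of $M$ into groups of at most $t$ elements, together with prices $p_i>0$ for $i\in M$, such that*

*i) $\sum_{i\in T}d_i/p_i\le2|T|f(d)$ for every group $T$ and every $d\ge0$;*

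*ii) $p(T)\le Hg(S)$ whenever $S\in\mathcal F$, $T\subseteq S\cap M$ and $|T|\le t$.*

Given an integer $b\ge t$, we merge groups into *$b$-blocks*. We add groups to the current block until it has at least $b$ elements or no group remains, and then start a new block. This partitions $M$ into at most $\lceil n/b\rceil$ blocks, each with fewer than $2b$ elements.

**Theorem 3.2** *Let $u,b$ be positive integers and $t=\min\{u,b\}$. Let $\gamma_i$ be the labels of a $u$-cover, let $\mathcal K$ be a $b$-cover, and let $\mathcal B$ be the $b$-blocks of a $(t,H)$-pricing with prices $p_i$. Define*
$$L_1(d)=\frac un\sum_{i\in M}\frac{d_i}{\gamma_i},\qquad L_2(d)=\max_{(T,\gamma)\in\mathcal K}\frac{d(T)}{\gamma},\qquad L_3(d)=\max_{B\in\mathcal B}\frac1{4b}\sum_{i\in B}\frac{d_i}{p_i},$$
*and put $\alpha=n/u+u-1+4bH$ and*
$$Q=\{d\ge0:d(Z)\le0,\ L_k(d)\le1/\alpha,\ k=1,2,3\}.$$
*Then $c^*+Q$ is an inner neighborhood of size $2+2\lceil n/b\rceil$ and factor $\alpha$.*

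*Proof.* The conditions on $d(Z)$ and $L_1$ take one inequality each. Those on $L_2$ and $L_3$ take at most $\lceil n/b\rceil$ each.

We have $L_1\le f$ by (2) and $L_2\le f$ by (1). Summing Definition 3.2(i) over the groups of a block gives $L_3\le f$. Hence $D\subseteq\alpha Q$ by Lemma 2.1.

For the other inclusion, let $d\in Q$ and $S\in\mathcal F$. Denote the labels of $\mathcal K$ by $\gamma_i'$, and partition $S\cap M$ into
$$T_1=\{i:\gamma_i\le g(S)\},\quad T_2=\{i:\gamma'_i\le g(S)<\gamma_i\},\quad T_3=\{i:g(S)<\min\{\gamma_i,\gamma'_i\}\}.$$
For the first part,
$$d(T_1)\le g(S)\sum_{i\in M}\frac{d_i}{\gamma_i}=\frac nu\,g(S)L_1(d).$$
Each $i\in T_2$ lies in a piece of $\mathcal K$, so $d_i\le\gamma_i'L_2(d)\le g(S)L_2(d)$. Since $|T_2|\le u-1$,
$$d(T_2)\le(u-1)\,g(S)L_2(d).$$
The two covers together give $|T_3|\le t-1$, and every $i\in M$ has $d_i\le4bp_iL_3(d)$. By Definition 3.2(ii),
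$$d(T_3)\le4bH\,g(S)L_3(d).$$
Adding the three bounds and using $d(Z)=0$ and $L_k(d)\le1/\alpha$, we obtain $d(S)\le g(S)$. ■

## 4 The Algorithm

For $I\subseteq N$ and an integer $r\ge1$, let $P(I,r)$ be the problem $P(c^*)$ with the cut
$$\sum_{i\in I}x_i\ge r.$$
Solving it either shows infeasibility or returns a set $S\in\mathcal F$ of minimum gap subject to $|S\cap I|\ge r$, along with that gap. The algorithm of [12] uses the case $r=1$. We begin by solving $P(\{j\},1)$ for every $j$, which gives $Z$, $M$ and all $\Delta_j$ in $n$ solves.

**Algorithm 1** Cardinality Cover

```
Require: An integer r ≥ 1.
  Set I ← M.
  while |I| ≥ r do
    Solve P(I,r). If it is infeasible, exit.
    Let S be the support of the solution.
    Record the piece (S ∩ I, g(S)) and set I ← I \ S.
  end while
```

**Proposition 4.1** *Algorithm 1 returns an $r$-cover after at most $n/r$ solves.*

*Proof.* The recorded sets are disjoint and have at least $r$ elements. At the $k$-th solve we have $r\le|I|\le n-(k-1)r$, so $k\le n/r$.

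Suppose that $T=\{i\in S\cap M:\gamma_i>g(S)\}$ has at least $r$ elements for some $S\in\mathcal F$. Initially $T\subseteq I$. Whenever $T\subseteq I$, we have $|I|\ge r$ and $S$ is feasible for $P(I,r)$. The algorithm then records a piece of value at most $g(S)$, which cannot meet $T$. So $T\subseteq I$ persists and the loop never ends, a contradiction. ■

To compute prices, we repeatedly remove a set with small gap per element, comparing candidates of sizes $1,s,2s,4s,\dots$. Two devices save solves. We skip the sizes strictly between $1$ and $s$, and we keep each candidate until more than half of it has been removed.

**Algorithm 2** Greedy Pricing

```
Require: Integers s ≥ 2 and t ≥ 1.
  Set I ← M, R ← {s, 2s, 4s, ...} ∩ [1,t], and W_r ← ∅ for all r ∈ R.
  while I ≠ ∅ do
    for each r ∈ R with |W_r ∩ I| < r/2 do
      If |I| ≥ r, solve P(I,r).
      if |I| < r or P(I,r) is infeasible then
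        Delete r from R.
      else
        Let S be the support of the solution.
        Set W_r ← any r elements of S ∩ I, and g_r ← g(S).
      end if
    end for
    Choose j ∈ I minimizing Δ_j. Set W_1 ← {j} and g_1 ← Δ_j.
    Choose r ∈ R ∪ {1} minimizing g_r / r.
    Record the group T = W_r ∩ I. Set p_i ← g_r / r for all i ∈ T.
    Set I ← I \ T.
  end while
```

**Proposition 4.2** *Algorithm 2 returns a $(t,H)$-pricing with $H=s-1+\log t$ after at most $4n/s$ solves.*

*Proof.* A group $T$ chosen at size $r$ satisfies $r/2\le|T|\le r\le t$. In particular it is nonempty, so the algorithm terminates. Since $(T,g_r)$ is a piece, (1) gives
$$\sum_{i\in T}\frac{d_i}{p_i}=\frac{r\,d(T)}{g_r}\le rf(d)\le2|T|f(d).$$
This is property (i).

For (ii), let $S\in\mathcal F$ and $T\subseteq S\cap M$ with $|T|\le t$. List $T$ as $i_1,i_2,\dots$ in reverse order of removal from $I$, breaking ties arbitrarily. Let $r(j)$ be the largest member of $\{1,s,2s,\dots\}$ that is at most $j$.

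In the iteration that prices $i_j$, and in all earlier ones, $I$ contains $i_1,\dots,i_j$. Thus $S$ is feasible for $P(I,r(j))$ throughout these iterations. When $i_j$ is priced, the size $r(j)$ is therefore still available, and its stored value satisfies $g_{r(j)}\le g(S)$. The greedy choice gives $p_{i_j}\le g(S)/r(j)$.

In the sum $\sum_{j\le t}1/r(j)$, the terms with $j<s$ contribute at most $s-1$. Each size $r$ in the initial set $R$ occurs for at most $r$ values of $j$, so it contributes at most one. There are at most $\log t$ such sizes because $s\ge2$. This proves (ii).

Finally, more than $r/2$ elements leave $I$ between consecutive solves at size $r$. At the $k$-th such solve we have $r\le|I|\le n-(k-1)r/2$, so $k\le2n/r$. Summing over $r=s,2s,\dots$ gives at most $4n/s$ solves. ■

We can now choose the parameters.

**Theorem 4.3** *For every instance of $P(c^*)$, the following can be computed deterministically from exact solves of problems $P(I,r)$.*

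*i) An inner neighborhood of size $n$ and factor $2\sqrt n$, with at most $n+\sqrt n$ solves.*

*ii) For each integer $2\le m\le n$, an inner neighborhood of size $m$ and factor*
$$2\sqrt n+49\,\frac{n\log m}{m},$$
*with at most $n+m+6n/\log m$ solves.*

*Proof.* For (i), apply Propositions 3.1 and 4.1 with $u=\lceil\sqrt n\rceil$.

For (ii) with $m\le3$, use the two inequalities $d(Z)\le0$ and $\sum_{j\in M}d_j/\Delta_j\le1$. They give factor $n$, since $f(d)\le\sum_{j\in M}d_j/\Delta_j\le nf(d)$.

For $m\ge4$, put
$$k=\lfloor m/2\rfloor-1,\qquad b=\lceil n/k\rceil,\qquad u=\min\{m,\lceil\sqrt n\rceil\},\qquad s=\lceil\log m\rceil.$$
Run Algorithm 1 with $r=u$ and with $r=b$. Run Algorithm 2 with $t=\min\{u,b\}$, and apply Theorem 3.2. The size is at most $2+2k\le m$.

Since $k\ge m/5$ and $m\le n$, we have $b\le6n/m$. Since $t\le m$, we have $H\le2\log m$. Also $u-1\le\sqrt n$ and $n/u\le\sqrt n+n/m$. Therefore
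$$\alpha\le2\sqrt n+\frac nm+48\,\frac{n\log m}{m}\le2\sqrt n+49\,\frac{n\log m}{m}.$$
The number of solves is at most $n+n/u+n/b+4n/s$. The stated bound follows from $u\ge\sqrt m\ge\frac12\log m$ and $n/b\le m$. ■

For $n\ge16$, the choice $m=\lceil\sqrt n\log n\rceil$ gives factor $51\sqrt n$ with $n+O(n/\log n)$ solves. The solutions found along the way also define an outer neighborhood, as in [12], and it carries the same guarantee.

**Corollary 4.4** *Let $Q$ and its factor $\alpha$ be as in either part of Theorem 4.3, and let $\mathcal L$ be the supports of all solutions found. Then*
$$Q\subseteq D\subseteq\{d\ge0:d(S)\le g(S),\ \forall\, S\in\mathcal L\}\subseteq\alpha Q.$$
*In particular, if $d\ge0$ and $d\notin\alpha Q$, one of the solutions found is strictly better than $(x^*,y^*)$ for $P(c^*+d)$.*

*Proof.* The proofs of $D\subseteq\alpha Q$ use only $d(Z)\le0$ and the inequalities $d(T)\le\gamma$ of pieces obtained from solves. Each such piece comes from a set in $\mathcal L$, and each $j\in Z$ lies in a set of $\mathcal L$ with gap zero. ■

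The new region need not contain $Q_0$. However, the first $n$ solves also determine $Q_0$, so both can be tested without further solves, and $\operatorname{conv}(Q\cup Q_0)\subseteq D$.

## 5 Lower Bounds

We now show that Theorem 4.3 is tight. The bounds on the factor hold for all inner neighborhoods, however they are computed.

We describe an instance by a list $\mathcal S$ of nonempty sets with positive gaps $g(S)$. A set may be repeated with the same gap. Such a list is realized by the binary linear program with $c^*=0$ and
$$h(y)=-\sum_{S\in\mathcal S}g(S)y_S,\qquad x=\sum_{S\in\mathcal S}y_S\mathbf 1_S,\qquad\sum_{S\in\mathcal S}y_S\le1,\qquad y_S\in\{0,1\}.$$
Multiplying coordinates by positive constants changes neither sizes nor factors. After any such scaling, we write $D=\{d\ge0:a^Sd\le1,\ \forall\, S\in\mathcal S\}$ with $a^S\ge0$. A *mixture* is a vector $w=\sum_S\lambda_Sa^S$ with $\lambda\ge0$ and $\sum_S\lambda_S\le1$.

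**Lemma 5.1** *If there is an inner neighborhood of size $m$ and factor $\alpha$, then there are mixtures $w^1,\dots,w^m$ with the following property. Whenever $d\ge0$, $\tau>0$ and $w^kd\le\tau$ for all $k$, we have $a^Sd\le\alpha\tau$ for all $S\in\mathcal S$.*

*Proof.* Let $\pi^kd\le\pi_0^k$, $k=1,\dots,m$, be the inequalities of $Q$. Then $\pi^kd\le\alpha\pi_0^k$ is valid for $D$. By linear programming duality, there is $\eta\ge0$ with $\pi^k\le\sum_S\eta_Sa^S$ and $\sum_S\eta_S\le\alpha\pi_0^k$. Thus $\pi_0^k\ge0$ and $\pi^k\le\alpha\pi_0^kw^k$ for some mixture $w^k$, where $w^k=0$ if $\pi_0^k=0$. For $d$ and $\tau$ as in the statement, it follows that $d/(\alpha\tau)\in Q\subseteq D$. ■

### 5.1 The Number of Inequalities

The logarithm in Proposition 4.2 comes from a harmonic sum. The next instance reproduces this sum in its constraints, and makes their supports overlap so little that mixing them does not help.

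**Theorem 5.2** *For all integers $2\le m\le n$, there is an instance in which every inner neighborhood of size $m$ has factor at least $10^{-5}\,n\log m/m$.*

*Proof.* If $m<256$, take Example 1, where the $a^S$ are the unit vectors. The entries of $m$ mixtures sum to at most $m$, so some $j$ has $w_j^k\le m/n$ for all $k$. Lemma 5.1 with $d=\mathbf 1_{\{j\}}$ gives $\alpha\ge n/m$, which suffices.

Now let $m\ge256$, and put
$$\ell=\lfloor(\log m)/8\rfloor,\qquad\sigma=2^\ell,\qquad\nu=\lfloor n/(2\ell)\rfloor,\qquad G=32\ell\sigma n.$$
Then $1\le\ell\le\sigma$, $\sigma^8\le m$, $\nu\ge n/(4\ell)\ge\sigma$ and $G\ge64n$. Choose disjoint sets $V_0,\dots,V_{2\ell-1}\subseteq N$ of size $\nu$.

For $q\in\{0,\dots,\ell-1\}$, a *random set of type $q$* is the union, over $j=0,\dots,\ell-1$, of independent uniform $2^j$-element subsets of $V_{q+j}$. Its gap is $2^{-q}$. Let $\mathcal S$ consist of $G/\ell$ sets of each type, all drawn independently and counted with multiplicity.

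Multiply the coordinates in $V_v$ by $2^v$ for each $v$. For $S$ of type $q$, the vector $a^S$ then equals $2^{-j}$ on $S\cap V_{q+j}$ and vanishes outside $S$. Its entries lie in $[0,1]$, and
$$|S|<\sigma,\qquad a^S(N)=\ell,\qquad|\{i:a_i^S\ge\tau\}|\le2/\tau,\quad\forall\,\tau>0.\tag{3}$$

**Claim 1** *The list $\mathcal S$ can be chosen so that:*

*(A) for every $E\subseteq N$ with $|E|\le\ell\nu/8$, at least $G/2$ sets $S$ satisfy $a^S(E)\le\ell/2$;*

*(B) for every $B\subseteq N$ with $|B|\le\beta:=\nu^2/(G\sigma^2)$, we have $\sum_S(|S\cap B|-2)^+\le2|B|$.*

*Proof of claim.* Fix $E$ as in (A). Each $a_i^S$ has mean at most $1/\nu$. So the $G$ variables $a^S(E)/\ell$ are independent, lie in $[0,1]$, and have mean at most $1/8$. By Hoeffding's inequality [10], a sum of $G$ independent $[0,1]$ variables exceeds its mean by $\varepsilon G$ with probability at most $e^{-2\varepsilon^2G}$. Our sum therefore exceeds $G/4$ with probability at most $e^{-G/32}\le e^{-2n}$. If it is at most $G/4$, then at most $G/2$ terms exceed $1/2$. Hence (A) fails with probability at most $2^ne^{-2n}<1/2$.

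Next fix $B$ with $1\le k=|B|\le\beta$, and put $\mu=\sigma k/\nu$. Then $\mu^2\le k/G<1$. Any $r$ given indices all lie in a random set $S$ with probability at most $(\sigma/\nu)^r$, so $\Pr(|S\cap B|\ge r)\le\mu^r/r!$. Consequently
$$\mathbb E\,\mu^{-(|S\cap B|-2)^+}\le1+\sum_{r\ge3}\frac{\mu^2}{r!}\le e^{\mu^2}.$$
By independence and Markov's inequality, $B$ violates (B) with probability at most $\mu^{2k}e^{G\mu^2}\le(ek/G)^k$. There are at most $(en/k)^k$ sets of size $k$. So (B) fails with probability at most $\sum_{k\ge1}(e^2/64)^k<1/7$, and both properties hold with positive probability. ■

Fix such a list and put $\theta=192m/(\ell\nu)$. For a mixture $w$, define
$$E(w)=\{i:w_i\ge\theta\}\subseteq B(w)=\{i:w_i\ge\theta/\sigma\}.$$
Since $w(N)\le\ell$,
$$|B(w)|\le\frac{\ell\sigma}{\theta}=\frac{\ell^3\sigma^4n}{6m\nu}\,\beta\le\frac{\ell^4\sigma^4}{m}\,\beta\le\beta.\tag{4}$$
Thus (B) applies to both sets. The immediate bound on $|E(w)|$ is $\ell/\theta$, and the main step is to remove the factor $\ell$.

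**Claim 2** *Every mixture $w=\sum_S\lambda_Sa^S$ satisfies $|E(w)|\le24/\theta$.*

*Proof of claim.* Write $E=E(w)$. Give each pair $(S,i)$ with $i\in S\cap E$ the weight $\lambda_Sa_i^S$. Call the pair *heavy* if its weight is at least $\theta/8$, and *light* otherwise. By (3), there are at most $\sum_S16\lambda_S/\theta\le16/\theta$ heavy pairs.

For each $S$, mark $\min\{2,|S\cap E|\}$ of its pairs. The marked pairs have total weight at most $2\sum_S\lambda_S\le2$. By (B), at most $2|E|$ pairs are unmarked. So the light pairs have total weight at most $2+\theta|E|/4$.

On the other hand, at least $|E|-16/\theta$ indices of $E$ occur only in light pairs, and each receives total weight at least $\theta$. Hence $\theta|E|-16\le2+\theta|E|/4$, which proves the claim. ■

Take $w^1,\dots,w^m$ from Lemma 5.1 and let $E=\bigcup_kE(w^k)$. By Claim 2, $|E|\le24m/\theta=\ell\nu/8$. By (B) and (4), the number of sets $S$ that meet some $B(w^k)$ in three or more elements is at most
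$$\frac{2m\ell\sigma}{\theta}=\frac{\ell^2\sigma\nu}{96}\le\frac{\ell\sigma n}{192}<\frac G2.$$
So (A) provides a set $S$ with $a^S(E)\le\ell/2$ and $|S\cap B(w^k)|\le2$ for every $k$.

Let $d=\mathbf 1_{S\setminus E}$, so that $a^Sd\ge\ell/2$. On $S\setminus E$, every entry of $w^k$ is below $\theta$, and all but at most two are below $\theta/\sigma$. As $|S|<\sigma$, we get $w^kd\le3\theta$. Lemma 5.1 and $\ell\ge(\log m)/16$ now give
$$\alpha\ge\frac{\ell}{6\theta}=\frac{\ell^2\nu}{1152\,m}\ge\frac{\ell n}{4608\,m}\ge10^{-5}\,\frac{n\log m}{m}.$$
■

The term $\sqrt n$ follows from a more standard argument. Nearly disjoint sets are used for lower bounds in [2,3], and a similar count of convex multipliers appears in [11]. We take graphs of polynomials, as in [14].

**Proposition 5.3** *For all integers $\kappa\ge1$ and $n\ge4$, there is an instance in which every inner neighborhood of size $n^\kappa$ has factor at least $\sqrt n/(8\kappa+4)$.*

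*Proof.* By Bertrand's postulate, there is a prime $q$ with $\sqrt n/2\le q\le\sqrt n$. Put $\delta=4\kappa+1$. It suffices to show $\alpha\ge q/(\delta+1)$, so we may assume $q>\delta+1$.

Identify $q^2$ indices with $\mathbb F_q^2$. Let $\mathcal S$ consist of the graphs of the $q^{\delta+1}$ polynomials of degree at most $\delta$, each with gap one, so that $a^S=\mathbf 1_S$. Each graph has $q$ points, and distinct graphs share at most $\delta$. A mixture therefore satisfies $w(S)\le q\lambda_S+\delta$, and it has $\lambda_S\ge1/q$ for at most $q$ sets.

Since $n\le4q^2\le q^4$, we have $n^\kappa q<q^{\delta+1}$. So some $S$ has $w^k(S)\le\delta+1$ for all the mixtures of Lemma 5.1. Apply that lemma with $d=\mathbf 1_S$. ■

Let $\alpha(n,m)$ be the infimum of all $\alpha$ such that every instance with $n$ variables $x_i$ has an inner neighborhood of size $m$ and factor $\alpha$.

**Corollary 5.4** *Fix an integer $\kappa\ge1$. For $n\ge4$ and $2\le m\le n^\kappa$,*
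$$\alpha(n,m)=\Theta\left(\sqrt n+\frac{n\log m}{m}\right),$$
*with constants depending only on $\kappa$. In particular, size $\Theta(\sqrt n\log n)$ is necessary and sufficient to guarantee factor $O(\sqrt n)$.*

*Proof.* For $m\le n$, combine Theorem 4.3(ii), Theorem 5.2 and Proposition 5.3. For $m>n$, the second term is at most $\log n$, so Theorem 4.3(i) and Proposition 5.3 suffice. Finally, $n\log m/m=O(\sqrt n)$ forces $m=\Omega(\sqrt n\log m)$, and hence $m=\Omega(\sqrt n\log n)$. ■

### 5.2 The Number of Solves

For the last bound, a solve may use any cost vector and any additional constraints on $x$. It returns one optimal solution and its value, or reports infeasibility.

**Proposition 5.5** *Suppose that a deterministic procedure accesses $X$ and $h$ only through solves and always returns an inner neighborhood with a finite factor. Then it makes at least $n$ solves on Example 1.*

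*Proof.* If it makes fewer, some unit vector $\mathbf 1_{\{j\}}$ is never returned. Delete this vector from the feasible set. All answers remain correct, so the procedure returns the same $Q$ on the modified instance. This $Q$ is bounded because $Q\subseteq[0,1]^n$. But the set $D$ of the modified instance is unbounded in coordinate $j$, so it lies in no dilation of $Q$. ■

## 6 Conclusions and Further Research

For perturbations $c\ge c^*$, we have determined the worst-case accuracy of inner neighborhoods of every polynomial size, up to constants. Raising the right-hand side of the cut used in [12] is enough to reach the best order of accuracy with $O(\sqrt n\log n)$ inequalities and only $o(n)$ additional solves.

We have not optimized the constants or run experiments. The guarantee of Theorem 4.3(i) is below $n$ for every $n\ge5$, while that of part (ii) is informative only for large instances. Cuts with a large right-hand side may also make individual solves harder, so a computational study would be useful.

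Two theoretical questions remain. Our lower bound $\Omega(\sqrt n/\kappa)$ weakens as $\kappa$ grows, and we do not know the order of $\alpha(n,m)$ for superpolynomial $m$. We also do not know whether the $O(n/\log n)$ solves beyond the first $n$ can be reduced at size $O(\sqrt n\log n)$.
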